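# The tail index of the oscillation of extreme learning machine, and what happens when its hidden nodes are all the same

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test error of an Extreme Learning Machine (ELM) oscillates from one random draw to the next. We determine how heavy this oscillation is for the pseudo-inverse ELM with erf activation and Gaussian parameters of variance $\sigma^2$. For $L$ hidden nodes and $l$ noisy samples from $[-1,1]^n$, the test error exceeds $t$ with probability $t^{-\alpha+o(1)}$, where
$$\alpha=\min\Big\{\frac n2,\ \frac{2+(L-l)_+}{4(n+1)\sigma^2}\Big\},$$
provided that $(n+1)\sigma^2\ge\min(l,L)$. The error therefore has no mean until $L$ reaches $l-2+4(n+1)\sigma^2$. The same index gives the growth exponent of every moment of the regularized ELM as the regularization vanishes. For fixed training inputs, we locate the critical width up to an additive $l$. We also identify the cause of a large error: all but a bounded number of hidden nodes become nearly the same.

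**Keywords:** Extreme learning machine; Oscillation bound; Tail index; Weight variance; Smallest singular value

## 1. Introduction

ELM draws the parameters of its hidden nodes at random and computes its output weights by linear least squares [2]. Its test error is thus a random variable, usually reported through a mean and a standard deviation over repeated runs.

Wang, Wang and Ji [1] bounded the oscillation of this error when the output weights lie in a fixed ball. Using erf nodes with Gaussian parameters, they also found that the machine with infinitely many nodes hardly depends on $\sigma$ once $\sigma\ge1$. They end by considering the worry that all hidden nodes might receive the same parameters, and they set it aside because the event is far too rare when $L$ is around a thousand.

A rare event can be neglected in an average only if it is rare compared with the damage it does. This suggests a question. *How many hidden nodes does the pseudo-inverse ELM need before its test error has a mean and a standard deviation, and is the coincidence of the nodes what stands in the way?*

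We show that the number grows in proportion to $\sigma^2$, find the constant, and prove that near coincidence of the nodes is responsible. With tanh in place of erf, the dependence on $\sigma$ disappears.

Section 2 recalls ELM and related work. Section 3 contains the results and proofs. Section 4 evaluates the thresholds, and Section 5 concludes.

## 2. Extreme learning machine

Write $a(x)=(x,1)\in\mathbf R^{n+1}$. The hidden parameters $\theta_j=(w_j,b_j)$, $j=1,\dots,L$, are independent $N(0,\sigma^2I)$ vectors. The output function is
$$f(x)=\sum_{j=1}^L\beta_j\,\mathrm{erf}(\theta_j\cdot a(x)).$$
Given training data $(x_i,y_i)$, $i=1,\dots,l$, let $a_i=a(x_i)$ and $H_{ij}=\mathrm{erf}(\theta_j\cdot a_i)$. The pseudo-inverse ELM and the regularized ELM use, respectively,
$$\beta=H^+y,\qquad \beta=H^T(I/\lambda+HH^T)^{-1}y .$$

The role of $\sigma$ has been examined experimentally. Frénay and Verleysen [3] found the limiting kernel insensitive to it, while Parviainen et al. [4] advised selecting it for finite machines. Guignard et al. [5] developed estimates of the variance of ELM over the random parameters.

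On the theoretical side, Holzmüller [6] proved almost sure full rank for analytic activations and gave a lower bound on the expected ridgeless error. His bound is finite and decreases in $L$ for $L\ge l$. Mei and Montanari [7] computed the error when $n$, $l$ and $L$ grow proportionally. Chen and Schaeffer [8] bounded the condition number of random Fourier feature matrices with high probability. Zhu and Lu [9] studied heavy tails of high-dimensional ridgeless linear regression. That untruncated least squares can have infinite expected error is classical [10, Chapter 10]. These works do not give the tail index of an ELM.

The closest general tool is due to Mourtada [11]. Suppose that every unit linear functional of an isotropic random vector in $\mathbf R^l$ falls in $[-\varepsilon,\varepsilon]$ with probability $O(\varepsilon^\gamma)$. He bounds negative moments of the smallest singular value of $L\ge 6l/\gamma$ independent copies. For the columns of $H$, the exponent $\gamma$ turns out to be of order $\sigma^{-2}$ for large $\sigma$. This route therefore asks for a width of the order of the *product* of $l$ and $\sigma^2$. We show that the true threshold is a *sum*.

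Our proof borrows three standard ideas: sublevel estimates of van der Corput type [12], control of singular values by distances to subspaces [13], and submatrices of maximal volume [14].

## 3. The solution of the problem

### 3.1. The tail of the generalization performance of ELM

We assume throughout that $l,L\ge2$ and that the data are independent copies of $(X,Y)$, independent of the nodes, with the following properties.

- $X$ has a density on $\Omega=[-1,1]^n$ that is bounded above and bounded away from zero.
- $|Y|\le D$, and $\mathrm{Var}(Y\mid X=x)\ge c_0>0$ for every $x$.

#### 3.1.1. Notations

$\mathcal E$ is the test error $E_{(X,Y)}(f(X)-Y)^2$ of the pseudo-inverse ELM, and $\mathcal E_\lambda$ is that of the regularized ELM. We put $\mathcal E_\infty=\mathcal E$ and
$$V=(n+1)\sigma^2,\qquad K=2+(L-l)_+,\qquad \alpha=\min\Big\{\frac n2,\frac K{4V}\Big\}.$$

$P_x$ and $E_x$ denote probability and expectation given the training inputs, which are always taken to be distinct.

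$h_j$ is the $j$th column of $H$, and $s$ is the smallest of the $\min(l,L)$ singular values of $H$. We also set
$$\chi=\min_{|\beta|=1}\Big\|\sum_j\beta_j\,\mathrm{erf}(\theta_j\cdot a(X))\Big\|_{L^2},\qquad \Delta=\min_i\prod_{i'\ne i}|x_i-x_{i'}|.$$

For a unit vector $v\in\mathbf R^l$ and a parameter $\theta=(w,b)$, let $\tau_i=\theta\cdot a_i$ and
$$F_v(\theta)=\sum_iv_i\,\mathrm{erf}(\tau_i),\qquad \eta(v)=\min_{\varsigma\in\{\pm1\}^l}|v\cdot\varsigma|.$$

$m(\theta)$ is the *second largest* of $|\tau_1|,\dots,|\tau_l|$, and $\rho=\max_{|\theta|=1}m(\theta)$.

$Z^\star$ is the set of shortest vectors $z$ with $m(z)\ge1$. They have length $1/\rho$. Each is the shortest point of a polyhedron $\{z:\pm z\cdot a_i\ge1,\ \pm z\cdot a_{i'}\ge1\}$, so $Z^\star$ is finite. Barring ties, it is a single pair $\pm z^\star$.

$d-1$ is the least degree at which polynomials interpolate arbitrary values on the inputs. Thus $2\le d\le l$. For almost all inputs, $d-1$ is the least $k$ with $\binom{n+k}{n}\ge l$.

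Positive constants $c,C$ may depend on $n,l,L,\sigma$, the distribution and the exponents used, but never on $v$. The symbol $M_\theta$ stands for any factor of the form $C(1+|\theta|)^C$.

#### 3.1.2. Lemmas

We use the following known estimate [12]. If $j\ge1$ and $|\varphi^{(j)}|\ge A$ on an interval, then the part of that interval where $|\varphi|\le\varepsilon$ has length at most $C_j(\varepsilon/A)^{1/j}$.

**Lemma 1.** *Let $B\subset\mathbf R^N$ be a ball of radius 1, and let $F$ be smooth on the concentric ball $2B$. Let $J$ be the Euclidean norm of the vector of partial derivatives of $F$ of orders $1,\dots,d$. Suppose that on $2B$ we have $J>0$ and all derivatives of order $d+1$ are bounded by $AJ$, where $A\ge1$. Then for $0<q<1/d$,*
$$\int_B(J/|F|)^q\le C(N,d,q)\,A .$$
*Here $d$ may be any positive integer.*

**Proof.** The gradient of the vector of derivatives is bounded by $CAJ$. Let $B'$ be a ball of radius $c/A$ centred at $z\in B$. By Gronwall's inequality, the vector changes on $B'$ by an arbitrarily small fraction of $J(z)$ if $c$ is small.

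By polarization, there are a unit vector $\omega$ and $1\le j\le d$ with $|\partial_\omega^jF(z)|\ge2c'J(z)$, where $c'$ depends only on $N,d$. Hence $|\partial_\omega^jF|\ge c'J(z)$ and $J\le2J(z)$ on $B'$.

Apply the one-dimensional estimate on each chord parallel to $\omega$. For $\varepsilon\le1$, the set $\{|F|\le\varepsilon J\}$ fills a fraction at most $CA\varepsilon^{1/d}$ of $B'$. Cover $B$ by $O(A^N)$ such balls and integrate this bound. □

The next lemma contains the gain that makes the index exact. A saturated node is close to a sign vector, so saturation can make $F_v$ small only if $\eta(v)$ is small.

**Lemma 2.** *Let $0<q'\le q<1/l$ and $q'<1/(2V)$. Then for every unit vector $v$,*
$$E_\theta|F_v(\theta)|^{-q}\le C\,\Delta^{-q'}\eta(v)^{q'-q},$$
*where $C$ does not depend on the inputs. For $q=q'$ the last factor is read as 1.*

**Proof.** Write $F=F_v$ and $J^2=\sum_{j=1}^l|\partial_b^jF|^2$. Define
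$$\Lambda(\varphi)=\sum_iv_ie^{-\tau_i^2}\varphi(\tau_i).$$
Then $\partial_b^{j+1}F=\frac2{\sqrt\pi}(-1)^j\Lambda(\mathsf H_j)$, where $\mathsf H_j$ is the $j$th Hermite polynomial. So for every polynomial $P$ of degree less than $l$,
$$|\Lambda(P)|\le C\|P\|J,\tag{1}$$
where $\|P\|$ is the largest modulus of a coefficient. We apply (1) three times.

First take $P(\tau)=\mathsf H_l(\tau)-2^l\prod_i(\tau-\tau_i)$. This gives
$$|\partial_b^{l+1}F|\le M_\theta J.\tag{2}$$

Next fix $i$ with $|v_i|\ge l^{-1/2}$ and take $P(\tau)=\prod_{i'\ne i}(\tau-\tau_{i'})$. Since $\tau_i^2\le(n+1)|\theta|^2$,
$$J^{-1}\le M_\theta\,e^{(n+1)|\theta|^2}\prod_{i'\ne i}|w\cdot(x_i-x_{i'})|^{-1}.\tag{3}$$
In particular, for almost every $w$ we have $J>0$ for all $b$.

Finally choose $\tau_0\in\{0,2,\dots,2l\}$ at distance at least 1 from all of $\tau_1,\dots,\tau_l$. Fix a smooth function $\phi$ equal to the sign function outside $(-1,1)$, and put
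$$\varphi(\tau)=e^{\tau^2}\big(\mathrm{erf}(\tau)-\phi(\tau-\tau_0)\big).$$
For $|\tau|\ge2l+1$ this equals $-\mathrm{sign}(\tau)\frac2{\sqrt\pi}\int_0^\infty e^{-u^2-2|\tau|u}du$. Hence $\varphi$ and each of its derivatives are bounded. By Newton's formula, the polynomial $P$ interpolating $\varphi$ at $\tau_1,\dots,\tau_l$ has $\|P\|\le M_\theta$. Moreover $\Lambda(P)=\Lambda(\varphi)=F-v\cdot\varsigma$, where $\varsigma_i=\mathrm{sign}(\tau_i-\tau_0)$. Therefore
$$\eta(v)\le M_\theta(|F|+J).\tag{4}$$

By (4),
$$|F|^{-q}=(1+J/|F|)^q(|F|+J)^{-q}\le M_\theta\,\eta(v)^{q'-q}(1+J/|F|)^qJ^{-q'}.$$
Insert (3) and multiply by the Gaussian density. As $q'(n+1)<1/(2\sigma^2)$, a factor $e^{-c|\theta|^2}$ remains. Integrate in $b$ over unit intervals, using (2) and Lemma 1 with $N=1$ and $l$ in place of $d$. We obtain
$$E_\theta|F|^{-q}\le C\eta(v)^{q'-q}\int e^{-c|w|^2}\prod_{i'\ne i}|w\cdot(x_i-x_{i'})|^{-q'}dw .$$
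Since $q'(l-1)<1$, Hölder's inequality with $l-1$ equal exponents bounds the integral by $C\Delta^{-q'}$. □

For fixed inputs, $l$ can be replaced by $d$, and $n+1$ by $\rho^2$.

**Lemma 3.** *Fix the inputs, and let constants depend on them. For each unit vector $v$ there is a function $U_v\ge1$ with $|F_v(\theta)|^{-1}\le U_v(\theta)e^{m(\theta)^2}$ such that*
$$E_\theta\big[U_v^q\,e^{q'\rho^2|\theta|^2}\big]\le C\qquad\text{whenever } 0<q<1/d,\quad q'<1/(2\sigma^2\rho^2).$$

**Proof.** Let $J$ be as in Lemma 1, for $F_v$ on $\mathbf R^{n+1}$. Put $\Gamma=\max_i|v_i|e^{-\tau_i^2}$.

For $k\in\{d-1,d\}$, homogenizing the Lagrange polynomials gives forms $P_i$ of degree $k$ with $P_i(a_{i'})=\delta_{ii'}$. Then
$$P_i(\partial_\theta)F_v=v_i\,\mathrm{erf}^{(k)}(\tau_i).$$
Consecutive Hermite polynomials have no common zero, so $J\ge c\Gamma$. Derivatives of order $d+1$ are at most $M_\theta\Gamma$. Lemma 1 therefore bounds the integral of $(J/|F_v|)^q$ over the unit ball centred at $\theta$ by $M_\theta$. This proves the moment bound for $U_v=C(1+J/|F_v|)$.

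It remains to show that at each $\theta$, either $|F_v|\ge c$ or $\Gamma\ge ce^{-m(\theta)^2}$. Let $|v_1|$ be the largest coordinate. If $\sum_{i>1}|v_i|>|v_1|/2$, two coordinates have modulus at least $c$, and the second alternative holds. Otherwise $|\tau_1|\le1$ gives $\Gamma\ge c$, while $|\tau_1|>1$ gives $|F_v|\ge(\mathrm{erf}(1)-\frac12)|v_1|$. □

By Lemma 3, a column lies in a given hyperplane through the origin with probability zero. So almost surely any $\min(l,L)$ columns are linearly independent. For a set $S$ of $l-1$ columns, let $v_S$ be a unit normal to their span.

**Lemma 4.** *If $L\ge l$, there is a set $S$ of $l-1$ columns such that $|v_S\cdot h_j|\le Cs$ for all $j\notin S$. Consequently, for $q>0$,*
$$s^{-q(L-l+1)}\le C\sum_S\prod_{j\notin S}|F_{v_S}(\theta_j)|^{-q}.\tag{5}$$

**Proof.** Let $s_1\ge\dots\ge s_l=s$ be the singular values, and choose $S$ of maximal $(l-1)$-dimensional volume. By the Cauchy–Binet formula, this volume is at least $\binom L{l-1}^{-1/2}s_1\cdots s_{l-1}$, and every $l\times l$ minor has modulus at most $s_1\cdots s_l$. The number $|v_S\cdot h_j|$ is the modulus of such a minor divided by that volume. □

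The next lemma measures the effect of nearly equal nodes. Call $e\in\mathbf R^{n+1}\setminus\{0\}$ *visible* if the hyperplane $e\cdot a(x)=0$ meets the interior of $\Omega$. Let
$$\mathcal B_\varepsilon=\{s\le\varepsilon,\ \chi\ge1/\ln(1/\varepsilon)\}.$$

**Lemma 5.** *Let $e$ be a visible unit vector, and suppose that $k\ge2$ of the inputs satisfy $|e\cdot a_i|\ge r>0$. If $L\ge l$, put $N=L-k+2$. If $L<l$, assume $k=l$ and put $N=2$. Then, uniformly over such inputs,*
$$P_x(\mathcal B_\varepsilon)\ge\varepsilon^{N/(2\sigma^2r^2)+o(1)}\qquad(\varepsilon\to0).$$

**Proof.** Let $\mathcal A_R$ be the event that $\theta_j$ is within $1/R$ of $Re+(0,j)$ for all $j\le N$, and within $1/R$ of $e+(0,j)$ for all $j>N$. As $R\to\infty$,
$$P(\mathcal A_R)=\exp\big(-NR^2/(2\sigma^2)+O(R)\big).$$

On $\mathcal A_R$, the first $N$ columns agree with $\mathrm{sign}(e\cdot a_i)$ on the $k$ given rows, up to $e^{-r^2R^2+O(R)}$. If $L\ge l$, take a unit vector $v$ supported on these rows and orthogonal both to this sign vector and to the remaining $k-2$ columns. Then $s\le|H^Tv|$. If $L<l$, use $s\le|h_1-h_2|$. In both cases
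$$s\le e^{-r^2R^2+O(R)}.$$

We next bound $\chi$ at the centre of $\mathcal A_R$. Since $e$ is visible, $u=e\cdot a(X)$ has a density bounded below on some interval $[-u_0,u_0]$. For $|\beta|=1$, let $\delta$ be the $L^2[-u_0,u_0]$ norm of
$$\sum_{j\le N}\beta_j\,\mathrm{erf}(Ru+j)+\sum_{j>N}\beta_j\,\mathrm{erf}(u+j).$$
Differentiation shows that $1,\mathrm{erf}(u+1),\dots,\mathrm{erf}(u+L)$ are linearly independent on every interval.

On $[u_0/2,u_0]$ the first sum is constant up to $Ce^{-cR^2}$. Hence $\max_{j>N}|\beta_j|\le C(\delta+e^{-cR^2})$. Restricting to $[-1/R,1/R]$ and rescaling gives
$$\max_{j\le N}|\beta_j|\le C\sqrt R\,\delta+C\max_{j>N}|\beta_j|.$$
Thus $\delta\ge cR^{-1/2}$. Since $\chi$ is Lipschitz in the parameters, $\chi\ge cR^{-1/2}-C/R$ throughout $\mathcal A_R$. A suitable $R$ with $r^2R^2=(1+o(1))\ln(1/\varepsilon)$ now gives $\mathcal A_R\subset\mathcal B_\varepsilon$. □

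**Lemma 6.** *For $0<\lambda\le\infty$ we have $\mathcal E_\lambda\le C+C\min(s^{-2},\lambda)$. Moreover, given the inputs and the nodes, with probability at least $c$,*
$$\sqrt{\mathcal E_\lambda}\ge\frac{c\,\chi s}{s^2+1/\lambda}-D.$$

**Proof.** The first claim follows from $|\beta|\le|y|\min(1/s,\sqrt\lambda)$ and $|f|\le\sqrt L|\beta|$.

For the second, let $u$ be a unit left singular vector for $s$. Then $|\beta|\ge|u\cdot y|\,s/(s^2+1/\lambda)$. The variable $u\cdot y$ is bounded by $\sqrt lD$ and has conditional variance at least $c_0$. So $(u\cdot y)^2\ge c_0/2$ with probability at least $c_0/(2lD^2)$. Finally, $\sqrt{\mathcal E_\lambda}\ge\chi|\beta|-D$. □

#### 3.1.3. Theorems

We first let both the nodes and the training set be random, as in Theorem 2 of [1].

**Theorem 1.** *Let $V\ge1$ and $\alpha'=\min\{\alpha,(K-1)/(2\min(l,L))\}$. As $t\to\infty$,*
$$t^{-\alpha-o(1)}\le P\{\mathcal E>t\}\le t^{-\alpha'+o(1)}.$$
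*If $V\ge\min(l,L)$ or $L\ge(n+1)l$, then $\alpha'=\alpha$, and so*
$$\lim_{t\to\infty}\frac{\ln P\{\mathcal E>t\}}{\ln t}=-\min\Big\{\frac n2,\ \frac{2+(L-l)_+}{4(n+1)\sigma^2}\Big\}.$$

**Proof.** By Lemma 6, the two inequalities follow from
$$E\,s^{-\nu}<\infty\quad(0<\nu<2\alpha'),\qquad\qquad P(\mathcal B_\varepsilon)\ge\varepsilon^{2\alpha+o(1)}.\tag{6}$$

*The moment bound.* If $L<l$, deleting all but $L$ rows cannot increase $s$ and does not change $\alpha'$. So assume $L\ge l$, in which case $K-1=L-l+1$.

Put $q=\nu/(K-1)$ and $q'=\nu/K$. These satisfy the hypotheses of Lemma 2, and $(q-q')(K-1)=q'$. In each term of (5), condition on the columns in $S$ and apply Lemma 2 to the other $K-1$ columns:
$$E_x\,s^{-\nu}\le C\Delta^{-q'(K-1)}\sum_SE_x\,\eta(v_S)^{-q'}.\tag{7}$$

The number $\eta(v_S)$ is the distance from some sign vector $\varsigma$ to a combination $\sum_{j\in S}c_jh_j$. If it is at most $1/2$, then some $|c_j|\ge1/(2l)$, because $|\varsigma|=\sqrt l\ge|h_j|$.

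For each $\varsigma$ and $j\in S$, choose a unit vector $u_{\varsigma,j}$ orthogonal to $\varsigma$ and to the $l-2$ columns in $S\setminus\{j\}$, as a function of these vectors only. For the pair $(\varsigma,j)$ just found, $|u_{\varsigma,j}\cdot h_j|\le2l\,\eta(v_S)$. Hence
$$\eta(v_S)^{-q'}\le C+C\sum_{\varsigma}\sum_{j\in S}|u_{\varsigma,j}\cdot h_j|^{-q'}.$$
Since $u_{\varsigma,j}$ is independent of $h_j$ given the inputs, Lemma 2 with equal exponents gives $E_x\,\eta(v_S)^{-q'}\le C\Delta^{-q'}$. By (7), $E_x\,s^{-\nu}\le C\Delta^{-\nu}$. Finally, as $\nu<n$,
$$E\Delta^{-\nu}\le l\Big(\sup_xE|x-X|^{-\nu}\Big)^{l-1}<\infty .$$

*The probability bound.* Let $0<r<\sqrt{n+1}$. Take a unit vector $e$ close to the direction $(1,\dots,1)$, with its last coordinate slightly smaller than the others. It is visible, and $e\cdot a(x)\ge r$ near the vertex $(1,\dots,1)$ of $\Omega$. With positive probability all inputs lie there. Apply Lemma 5 with $k=l$, so that $N=K$, and let $r\uparrow\sqrt{n+1}$. This gives
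$$P(\mathcal B_\varepsilon)\ge\varepsilon^{K/(2V)+o(1)}.$$
If $L<l$, then $K/(2V)\le1\le n$, and (6) follows.

If $L\ge l$, also consider $\mathcal A_R$ for one fixed large $R$. On this event $\chi\ge c$, and subtracting the first two rows shows that $s\le C|x_1-x_2|$. Hence, for small $\varepsilon$,
$$P\{s\le\varepsilon,\ \chi\ge c\}\ge c\,\varepsilon^n.\tag{8}$$
This completes (6).

*Equality of the exponents.* If $V\ge\min(l,L)$, use $K\le2(K-1)$. If $L\ge(n+1)l$, use $(K-1)/l\ge n$. □

Thus, when $\alpha'=\alpha$, the best oscillation bound at confidence $1-\delta$ has size $\delta^{-1/\alpha+o(1)}$.

**Corollary 1.** *Let $V\ge\min(l,L)$ and $p\ge1$. Then $E\mathcal E^p$ is finite if $n>2p$ and*
$$L>l-2+4p(n+1)\sigma^2 .$$
*It is infinite if $n\le2p$ or $L<l-2+4p(n+1)\sigma^2$.*

**Proof.** Theorem 1 decides the matter unless $\alpha=p$. Among the stated cases, this leaves only $n=2p$ with $K\ge4pV$, which forces $L>l$. There (8) and Lemma 6 give $P\{\mathcal E>t\}\ge ct^{-p}$ for large $t$. □

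The regularized ELM has all moments, but the same index governs their size.

**Theorem 2.** *Suppose $V\ge1$ and $\alpha'=\alpha$. For every $p>0$,*
$$E\,\mathcal E_\lambda^p=\lambda^{(p-\alpha)_++o(1)}\qquad(\lambda\to\infty).$$

**Proof.** Let $0<\nu<2\min(p,\alpha)$. Then $\min(s^{-2},\lambda)^p\le\lambda^{p-\nu/2}s^{-\nu}$, so Lemma 6 and (6) give the upper bound.

For the lower bound, fix $0<\xi<1$ and put $\varepsilon=\lambda^{-(1-\xi)/2}$. By (6),
$$P(\mathcal B_\varepsilon)\ge\lambda^{-\alpha(1-\xi)-o(1)},\qquad P\{s<\lambda^{-1/2}\}\le\lambda^{-\alpha+o(1)}.$$
The second probability is negligible compared with the first. On $\mathcal B_\varepsilon\cap\{s\ge\lambda^{-1/2}\}$ we have $s/(s^2+1/\lambda)\ge1/(2\varepsilon)$. Lemma 6 then gives
$$E\mathcal E_\lambda^p\ge\lambda^{(p-\alpha)(1-\xi)-o(1)}.$$
Let $\xi\to0$. For $p\le\alpha$, use $\mathcal E_\lambda\ge c_0$ instead. □

The lower bound in Theorem 1 used exceptional training inputs. The next theorem shows that the effect persists when the inputs are held fixed.

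Its lower bound requires a visible vector in $Z^\star$. *This is automatic when $\rho^2>2$.* Indeed, if $z^\star\in Z^\star$ has opposite signs on its two inputs, its hyperplane strictly separates them. If the signs agree, the optimality conditions give $z^\star=\pm(\bar x,1)/\rho^2$, where $\bar x$ lies between the two inputs and $\rho^2=1+|\bar x|^2$. Then $|\bar x|>1$, so the hyperplane $\bar x\cdot x=-1$ meets the interior of $\Omega$.

**Theorem 3.** *Fix distinct inputs such that $Z^\star$ contains a visible vector. For all $\sigma>0$ and $L\ge l$, as $t\to\infty$,*
$$t^{-\frac{L}{4\sigma^2\rho^2}-o(1)}\le P_x\{\mathcal E>t\}\le t^{-\frac{L-l+1}{\max(4\sigma^2\rho^2,\,2d)}+o(1)}.$$
*In particular, if $2\sigma^2\rho^2\ge d$, then $E_x\mathcal E^p$ is infinite for $L<4p\sigma^2\rho^2$ and finite for $L\ge4p\sigma^2\rho^2+l$.*

**Proof.** The lower bound follows from Lemmas 5 and 6 with $e=\rho z^\star$, $r=\rho$ and $k=2$.

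For the upper bound, let $0<q<1/\max(2\sigma^2\rho^2,d)$. Since $m(\theta)\le\rho|\theta|$, Lemma 3 gives $E_\theta|F_v|^{-q}\le C$ for all unit $v$. By (5), $E_x\,s^{-q(L-l+1)}<\infty$. Apply Markov's inequality and Lemma 6. □

Narrow machines are affected too. Any fixed inputs have some margin $r>0$ from some visible hyperplane. By Lemmas 5 and 6, $E_x\mathcal E=\infty$ for all $2\le L<l$ once $\sigma^2>1/(2r^2)$.

### 3.2. The cause of large errors

We now show that nearly equal nodes are the typical cause of a large error. Since erf is odd, $\theta$ and $-\theta$ define the same node up to sign.

**Theorem 4.** *Fix inputs as in Theorem 3, and let $\xi>0$. There is a number $N_\xi$, depending only on $\xi$ and the inputs, with the following property. For all $L\ge l$ and all $\sigma$ with $\sigma^2\rho^2\ge d$,*
$$\lim_{t\to\infty}P_x\bigg\{\#\Big\{j:\mathrm{dist}\Big(\frac{\theta_j}{\sqrt{\frac12\ln t}},Z^\star\Big)>\xi\Big\}\le N_\xi\ \bigg|\ \mathcal E>t\bigg\}=1 .$$

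**Proof.** Put $T=\frac12\ln t$, $\gamma=1/(2\sigma^2\rho^2)$ and
$$\psi(z)=\rho^2|z|^2-1+2\big(1-m(z)^2\big)_+=\big(\rho^2|z|^2-m(z)^2\big)+\big|1-m(z)^2\big|.$$
This function is continuous and nonnegative, tends to infinity with $|z|$, and vanishes exactly on $Z^\star$. Let $\psi_\xi>0$ be its infimum over points farther than $\xi$ from $Z^\star$. Set $N_\xi=l-1+l/\psi_\xi$.

Choose $q$ with $\gamma L/(L+1)<q<\gamma$. Then $2q<1/d$. If $|F_v(\theta)|\le Ce^{-T}$, Lemma 3 gives $(T-m(\theta)^2)_+\le\ln(CU_v)$. Therefore
$$E_\theta\Big[\mathbf 1\{|F_v|\le Ce^{-T}\}\,e^{qT\psi(\theta/\sqrt T)}\Big]\le Ce^{-qT}E_\theta\big[U_v^{2q}e^{q\rho^2|\theta|^2}\big]\le Ce^{-qT}.\tag{9}$$

Suppose that $\mathcal E>t$ and that the count in the theorem exceeds $N_\xi$. For large $t$, Lemmas 6 and 4 give a set $S$ with $|F_{v_S}(\theta_j)|\le Ce^{-T}$ for all $j\notin S$. By the choice of $N_\xi$,
$$\sum_{j\notin S}\psi(\theta_j/\sqrt T)\ge l.$$
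For each fixed $S$, condition on its columns and apply Markov's inequality together with (9). Summing over $S$, the event has probability at most
$$Ce^{-qTl}e^{-qT(L-l+1)}=Ce^{-q(L+1)T}.$$
By Theorem 3, $P_x\{\mathcal E>t\}\ge e^{-\gamma LT-o(T)}$. The ratio tends to zero. □

The mechanism is a match of two tails. A node of length $R$ costs about $e^{-R^2/(2\sigma^2)}$ in probability, and it can make two rows agree up to sign within about $e^{-\rho^2R^2}$. A sigmoid that saturates more slowly breaks this match.

**Theorem 5.** *Replace erf by tanh. For any distinct inputs, any $\sigma>0$ and any $L\ge l$,*
$$P_x\{\mathcal E>t\}\le t^{-(L-l+1)/(2d)+o(1)}.$$
*In particular, $l+2d$ nodes give a finite conditional mean for every $\sigma$.*

**Proof.** We have $\tanh^{(k)}=\mathrm{sech}^2\cdot Q_k(\tanh)$, where $Q_1=1$ and $Q_{k+1}=((1-u^2)Q_k)'$. By induction and Rolle's theorem, $Q_k$ has degree $k-1$ and has $k-1$ simple zeros in $(-1,1)$. So $Q_k$ and $Q_{k+1}$ have no common zero.

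Put $\Gamma=\max_i|v_i|\,\mathrm{sech}^2\tau_i$. The differential operators in Lemma 3 give $J\ge c\Gamma\ge ce^{-C|\theta|}$, and derivatives of order $d+1$ are at most $C\Gamma$. By Lemma 1, $E_\theta|F_v|^{-q}\le C$ for every $q<1/d$, whatever $\sigma$ is. Now use (5) and the first claim of Lemma 6, whose proofs are unchanged. □

### 3.3. Agreement with earlier results

The oscillation bound of [1] grows only logarithmically in $1/\delta$ because the radius of the ball of output weights is fixed in advance. The pseudo-inverse weights lie in no fixed ball, and Theorem 1 gives the price of removing that restriction.

There is also no conflict with the experiments in [1], which use a finite $\lambda$ and ten repetitions. Our exponents concern the far tail, and the events behind them can be extremely rare. They matter for statements in expectation, such as bias–variance decompositions and averages over infinitely many machines. For the pseudo-inverse ELM with erf nodes, such statements need a width condition that involves $\sigma$.

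## 4. Numerical illustration

Table 1 evaluates Theorem 1 and Corollary 1 at $\sigma=10$, one of the values that [1] recommends for the infinite machine. The pairs $(n,l)$ are those of four of its data sets, with two thirds of the data used for training. The entries are computed from the formulas for a distribution satisfying our assumptions; they are not simulations. In each row $V\ge l$.

**Table 1.** Tail index and critical widths for $\sigma=10$.

| Sizes taken from | $n$ | $l$ | $\alpha$ at $L=1000$ | Critical $L$ for the mean | Critical $L$ for the standard deviation |
|---|---|---|---|---|---|
| Servo | 4 | 111 | 0.45 | 2109 | never finite |
| CPU | 6 | 139 | 0.31 | 2937 | 5737 |
| Housing | 13 | 337 | 0.12 | 5935 | 11535 |
| Cancer | 30 | 379 | 0.05 | 12777 | 25177 |

A thousand nodes give a finite mean in none of these cases. For comparison, generic inputs with $n=13$ and $l=337$ have $d=4$. By Theorem 5, 345 tanh nodes then give a finite conditional mean at every $\sigma$.

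## 5. Conclusions

The test error of the pseudo-inverse ELM with erf nodes and Gaussian parameters has a power-law tail, and we have found its index when $(n+1)\sigma^2\ge\min(l,L)$. In that range, each further moment costs $4(n+1)\sigma^2$ hidden nodes, until nearly coincident inputs cap the index at $n/2$. For fixed inputs and large $\sigma$, the event that the parameters are nearly all the same dominates the tail.

Three points remain open. When $\alpha'<\alpha$, Theorem 1 gives only two bounds on the index. Corollary 1 does not decide the case of equality. For fixed inputs, the critical width is determined only up to an additive $l$.
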